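\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\SE}{\mathrm{SE}(3)}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vset}{\mathcal{V}}
\newcommand{\Eset}{\mathcal{E}}
\newcommand{\Oset}{\mathcal{O}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dl}{\underline{d}}
\newcommand{\du}{\overline{d}}
\newcommand{\nb}{\bar{\nu}}

\begin{document}

\title{Fixed-Time Bearing-based Pose Estimation in\\ Globally Uniformly Observable Multi-Robot Networks}
\author{Claude}
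\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper presents a distributed hybrid observer for the relative poses of a robot team in $\SE$. It uses odometry and body-frame bearings, possibly accompanied by distances, over a directed and switching sensing graph. It needs neither bearing rates nor an anchor. We assume bounded speeds, known bounds on the inter-robot distances, and a connected communication graph that relays a one-bit alarm instantaneously and keeps each sensed pair linked for one observability window. For every positive gain, we prove that the noise-free error vanishes in a fixed time: from nearby initial estimates under local uniform observability, and from all initial estimates under global uniform observability. With a suitable dead zone, sufficiently small noise leaves a proportional error. These observability conditions are necessary for any consistent, exponentially convergent observer with finite noise gain. The local condition follows from uniform angle rigidity, one distance, and regular, persistently exciting motion. The global one holds on every connected graph for generic periodic motions. The global settling time may be exponential in the team size, and we show that the underlying problem has no polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$.
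\end{abstract}

\section{Introduction}
\label{sec:introduction}

\IEEEPARstart{R}{obots} that work without external positioning must infer their relative poses from what they see of one another. Cameras supply bearings cheaply, but each bearing is expressed in the unknown frame of the robot that takes it. Positions and orientations must therefore be estimated together.

Gradient estimators based on bearing rigidity solve this problem locally when only the headings are unknown \cite{Zelazo,Schiano}. On $\SE$, almost global convergence is available for cascaded leader--follower networks with reciprocal measurements \cite{Tran,Boughellaba}. Another line of work combines bearings with odometry and computes relative poses from a batch of data, by algebraic or optimization methods \cite{Trawny,Russell,Wang}. These methods do not provide a distributed observer.

The closest results are due to Presenza \emph{et al.} In \cite[Thm.~4.2]{Presenza}, they prove local uniform exponential stability (LUES) of an observer for a fixed directed graph that is infinitesimally angle rigid (IAR). Robots with fewer than two bearings must have persistently exciting (PE) velocities. The observer requires bearing rates, two distances measured by an anchor, network-wide access to the anchor's velocities, and a sufficiently large gain. In \cite{PresenzaB}, they remove the anchor, use one distance, and allow switching graphs. That result is still local, uses bearing rates, and requires IAR at every instant.

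Here we determine when exponentially convergent, noise-tolerant pose estimation is possible, and we give one distributed observer that achieves it. Under the boundedness and communication conditions of Assumptions~\ref{ass:bounds} and~\ref{ass:comm}, we prove the following.
\begin{enumerate}
\item[\textit{(a)}] For every positive gain and without bearing rates, the noise-free error vanishes after a fixed time. This holds locally under local uniform observability and globally under global uniform observability. Sufficiently small noise, matched by a dead zone, leaves a proportional error (Theorem~\ref{thm:main}).
\item[\textit{(b)}] No consistent observer with finite noise gain, even a centralized one, converges exponentially under weaker conditions (Theorem~\ref{thm:converse}).
\item[\textit{(c)}] The hypotheses of \cite{Presenza} imply the local condition, if its ``sufficiently regular'' inputs are read as uniformly continuous. They imply the global condition if the measurements also determine the shape of the team uniquely, including at limit configurations (Proposition~\ref{pro:iar}). Rigidity is not needed: for generic periodic motions, $N-1$ bearings and no distance suffice (Proposition~\ref{pro:tree}).
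\item[\textit{(d)}] The hypotheses of \cite{Presenza} alone do not permit global convergence. Even when the poses are unique, computing them is hard unless $\mathrm{NP}=\mathrm{RP}$ (Proposition~\ref{pro:hard}).
\end{enumerate}
We know of no earlier distributed observer with a global guarantee for general directed networks of body-frame bearings. The guarantee comes from a search over orientations, whose duration may be exponential in $N$. Unlike \cite{PresenzaB}, we need known distance bounds and links that outlast the measurements by one window. We also use a distance only together with a bearing, and we count motion as excitation only under a mild regularity condition.

The design draws on known ideas. Bearing constraints are linear in the transformation between odometry frames \cite{Russell}, and parameter estimation-based observers exploit the constancy of that transformation \cite{Yi}. We store past constraints with Kreisselmeier's filter \cite{Kreisselmeier} and use fractional powers for finite-time convergence \cite{Bhat}. Failures are detected by Page's test \cite{Page}, and restarts follow a dense sequence, as in universal adaptive control \cite{Martensson}. Two features make the combination work. Normalizing the cost edge by edge keeps the pose error a local Lyapunov function for every gain. Convexity in the positions confines the search to constant unknowns in a compact set.

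Section~\ref{sec:preliminaries} sets up the model and the observability conditions. Section~\ref{sec:observer} constructs the observer, and Section~\ref{sec:stability} proves the two theorems. Section~\ref{sec:networks} examines the conditions on concrete classes of networks, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Notation}

We write $\mathfrak{e}_k$ for standard basis vectors, $\otimes$ for the Kronecker product, $\operatorname{vec}$ for column stacking, and $S(x)y=x\times y$. The norm $\|\cdot\|$ is Euclidean for vectors, induced for linear maps, and $L^2$ for functions of past time. A pose $g=(p,R)\in\SE$ is identified with its homogeneous matrix and acts on points by $gx=Rx+p$. The rotation angle $\angle(R,R')\in[0,\pi]$ of $R^\top R'$ is a bi-invariant metric on $\SO$. If $w$ is the unit axis of $R^\top R'$, then
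\begin{equation}
\|(R'-R)x\|=\|R'-R\|\,\|w\times x\|,\qquad \tfrac{2}{\pi}\angle(R,R')\le\|R'-R\|\le\angle(R,R').
\label{eq:rot}
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line. They depend only on $N$, the constants in the hypotheses, and the design choices other than the dead zone $\epsilon$. They never depend on time or on the noise.

\subsection{Robot and Network Models}

The robots $\Vset=\{1,\dots,N\}$, $N\ge2$, have configuration $\bm g=(g_i)_{i\in\Vset}$, where $g_i=(p_i,R_i)$ obeys
\begin{equation}
\dot g_i=g_iU_i,\qquad U_i=\begin{bmatrix}S(\omega_i)&u_i\\0&0\end{bmatrix}.
\label{eq:kin}
\end{equation}
The body-frame velocities $u_i,\omega_i$ are measurable and locally bounded. The position of $j$ in the frame of $i$ is $x_{ij}(\bm g)\coloneqq R_i^\top(p_j-p_i)$.

The directed sensing graph $\Gcal(t)=(\Vset,\Eset(t))$ is piecewise constant, with out-neighborhoods $\Oset_i(t)$. On an edge $(i,j)$, robot $i$ measures the bearing $\beta_{ij}=x_{ij}/\|x_{ij}\|$. Some edges, possibly none, are \emph{ranging edges}, on which it also measures the distance. This label is part of $\Gcal(t)$. True distances lie in a known interval $[\dl,\du]$, and we define the output maps
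\begin{equation*}
h_{ij}(x)\coloneqq x\ \text{ on ranging edges},\qquad h_{ij}(x)\coloneqq x/\operatorname{sat}(\|x\|)\ \text{ on the other edges},
\end{equation*}
where $\operatorname{sat}$ clips to $[\dl/2,2\du]$. The clipping does not affect true measurements. Each $h_{ij}$ is globally Lipschitz, commutes with rotations, and satisfies $\|x\|\le C\|h_{ij}(x)\|$.

The available signals are $\hat u_i=u_i+\nu^u_i$, $\hat\omega_i=\omega_i+\nu_i^\omega$, and $y_{ij}=h_{ij}(x_{ij})+\nu_{ij}$. Let $\nu(t)$ stack all the noise terms, and set $\nb\coloneqq\sup_t(\int_t^{t+1}\|\nu\|^2)^{1/2}$. Then
\begin{equation}
\textstyle\int_s^t\|\nu\|^k\le(1+t-s)\,\nb^k,\qquad k=1,2.
\label{eq:noise}
\end{equation}

Poses can only be recovered up to a common rigid motion. We therefore define
\begin{equation*}
\dist(\bm g',\bm g)^2\coloneqq\textstyle\sum_i\big(\|p_i'-p_i\|^2+\angle(R_i',R_i)^2\big),\qquad
e(\bm g',\bm g)\coloneqq\displaystyle\min_{G\in\SE}\dist(G\bm g',\bm g).
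\end{equation*}
This error is equivalent to the error in the body frame of any robot $a$, which is the one used in \cite{Presenza}:
\begin{equation}
e(\bm g',\bm g)\le\dist\big((g_a')^{-1}\bm g',g_a^{-1}\bm g\big)\le C\,e(\bm g',\bm g).
\label{eq:equiv}
\end{equation}
For the second inequality, align $\bm g'$ optimally and use $\|x_{ai}(\bm g')-x_{ai}(\bm g)\|\le\|p_i'-p_i\|+\|p_a'-p_a\|+\du\angle(R_a',R_a)$, together with the triangle inequality for $\angle$.

\subsection{Observability and Angle Rigidity}

A \emph{companion} of the true trajectory $\bm g(\cdot)$ is any solution $\bm g'(\cdot)$ of \eqref{eq:kin} with the same inputs. The transformations $G_i\coloneqq g_i'g_i^{-1}$ and their rotation parts $E_i$ are constant, and $\frac{d}{dt}(p_i'-p_i)=(E_i-I)\dot p_i$. If the speeds are at most $\mu$, it follows that
\begin{equation}
e(\bm g'(s),\bm g(s))\le(1+\mu|t-s|)\,e(\bm g'(t),\bm g(t))\qquad\forall s,t.
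\label{eq:drift}
\end{equation}
The \emph{output mismatch} $\Delta$ of $\bm g'$ is given by $\Delta^2\coloneqq\sum_{(i,j)\in\Eset}\|h_{ij}(x_{ij}(\bm g'))-h_{ij}(x_{ij}(\bm g))\|^2$.

\begin{definition}
\label{def:uo}
The network is \emph{globally uniformly observable} (GUO) if there are $T,\ell>0$ such that, for all $t\ge0$ and all companions,
\begin{equation}
\textstyle\int_t^{t+T}\Delta(s)^2\,ds\ge\ell\min\{1,e(\bm g'(t),\bm g(t))^2\}.
\label{eq:uo}
\end{equation}
It is \emph{locally uniformly observable} (LUO) if, for some $T,\ell,\delta_0>0$, \eqref{eq:uo} holds whenever $e(\bm g'(t),\bm g(t))\le\delta_0$.
\end{definition}

Inequalities of this type are familiar from moving-horizon estimation \cite{Michalska}.

Following \cite{Presenza}, let $A_\Gcal$ be the Jacobian, with respect to the positions, of the cosines $\beta_{ij}^\top\beta_{ik}$ with $j,k\in\Oset_i$ and $j<k$. A framework is IAR if $\operatorname{Null}(A_\Gcal)$ is the seven-dimensional space of infinitesimal similarities. Equivalently, the eighth smallest eigenvalue $\lambda_8(A_\Gcal^\top A_\Gcal)$ is positive.

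\section{Observer Design}
\label{sec:observer}

The observer starts at an arbitrary time $t_0\ge0$ and has three parts. Each edge compresses its past measurements into a quadratic form. Each robot descends a cost built from these forms. A monitor restarts the descent if the measurements remain unexplained. The parameters are a gain $\kappa>0$, a forgetting rate $\lambda>0$, an alarm level $\bar Z>0$, and a dead zone $\epsilon\ge0$.

\subsection{Assumptions}

Assumption~\ref{ass:bounds} keeps the team together and free of collisions, but lets it travel arbitrarily far. In Assumption~\ref{ass:comm}, $T$ is the window of Definition~\ref{def:uo}. For a fixed connected sensing graph, the undirected counterpart used in \cite{Presenza} has the required links. The alarm is relayed from neighbor to neighbor and is never raised in the local result. The robots need not know $\mu$, $T$, or $\ell$.

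\begin{assumption}[Boundedness]
\label{ass:bounds}
There are known $\du\ge\dl>0$ and some $\mu>0$ such that $\dl\le\|p_j-p_i\|\le\du$ and $\|u_i\|\le\mu$ for all $i\ne j$ and $t\ge0$.
\end{assumption}

\begin{assumption}[Communication]
\label{ass:comm}
The communication graph is undirected, connected, and piecewise constant. If $(i,j)\in\Eset(s)$, it contains the link $\{i,j\}$ throughout $[s,s+T]$. Transmission delays, including the time needed to relay a one-bit alarm to all robots, are neglected.
\end{assumption}

\subsection{Edge Memory}

Define $B_{ij}(t)\in\R^{3\times4}$ to be $[\,I\ \ {-y_{ij}}\,]$ on ranging edges, $[\,S(y_{ij})\ \ 0\,]/\max\{1,\|y_{ij}\|\}$ on the other edges, and zero if $(i,j)\notin\Eset(t)$. Exact data satisfy $B_{ij}g_i^{-1}g_j\mathfrak e_4=0$.

Let $\hat U_i$ be $U_i$ with the measured velocities. Robot $i$ integrates its odometry, $\dot o_i=o_i\hat U_i$ with $o_i(t_0)=I$, and we denote the rotation part of $o_i$ by $O_i$. A candidate $\hat g_i$ for the pose at time $t$ propagates back to $\hat g_i^s\coloneqq\hat g_io_i(t)^{-1}o_i(s)$. For each ordered pair that is linked at time $t$, let $t_{ij}$ be the later of $t_0$ and the time at which the link was last established. The \emph{residual history} of the candidate is
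\begin{equation*}
\rho_{ij}(s)\coloneqq\exp(-\lambda(t-s))\,B_{ij}(s)(\hat g_i^s)^{-1}\hat g_j^s\mathfrak e_4,\qquad s\in[t_{ij},t].
\end{equation*}
Its norm is available from a finite-dimensional filter. Indeed, $\operatorname{vec}((\hat g_i^s)^{-1}\hat g_j^s)$ solves a linear equation in $s$ with matrix $F_{ij}\coloneqq\hat U_j^\top\otimes I_4-I_4\otimes\hat U_i$. Hence $\|\rho_{ij}\|^2=\chi_{ij}^\top W_{ij}\chi_{ij}$, where $\chi_{ij}\coloneqq\operatorname{vec}(\hat g_i^{-1}\hat g_j)$ and
\begin{equation}
\dot W_{ij}=-2\lambda W_{ij}-F_{ij}^\top W_{ij}-W_{ij}F_{ij}+(\mathfrak e_4\mathfrak e_4^\top)\otimes(B_{ij}^\top B_{ij}),\qquad W_{ij}(t_{ij})=0.
\label{eq:filter}
\end{equation}

For the analysis, write $\hat p_i=p_i+\eta_i$ and $\hat R_i=R_i\exp S(\xi_i)$ with $\|\xi_i\|\le\pi$. Set $z=(\eta,\xi)$, so that $\|z\|=\dist(\hat{\bm g},\bm g)$. Let $\rho(z)$ stack the $\rho_{ij}$. It is unchanged by a common rigid motion of the candidate.

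\begin{lemma}[Residual bounds]
\label{lem:residual}
Let Assumption~\ref{ass:bounds} hold and let $\nb\le1$.
\begin{enumerate}
\item[(a)] We have $\rho(z)=\rho(0,\xi)+M(\xi)\eta$, with $\|M(\xi)\|\le C$ and $\|\rho(0,\xi)\|\le C(\|\xi\|+\nb)$. If $\|z\|\le1$, then $\|\D\rho(z)\|\le C$ and $\|\D\rho(z)z-\rho(z)\|\le C(\|z\|^2+\nb)$.
\item[(b)] Suppose also that the network is LUO and Assumption~\ref{ass:comm} holds. There is $\delta_1\in(0,1]$ such that, for $t\ge t_0+T$,
\begin{align}
\|\rho(z)\|&\ge c\,e(\hat{\bm g},\bm g)-C\nb&&\text{if }\|z\|\le\delta_1,\label{eq:low1}\\
\|\rho(z)\|&\ge c\|\eta\|-C(\|\xi\|+\nb)&&\text{if }\|\xi\|+\nb\le\delta_1\text{ and }\textstyle\sum_i\eta_i=0.\label{eq:low2}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(r_i,Y_i)\coloneqq o_i(t)^{-1}o_i(s)$ and $\tau\coloneqq1+t-s$. The first three entries of $(\hat g_i^s)^{-1}\hat g_j^s\mathfrak e_4$ are
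\begin{equation*}
Y_i^\top\big(\hat R_i^\top(p_j-p_i+\eta_j-\eta_i+\hat R_jr_j)-r_i\big),
\end{equation*}
which is affine in $\eta$ and smooth in $\xi$. By \eqref{eq:noise}, $\|r_i\|\le C\tau$, and the noise changes $Y_i$ by at most $\tau\nb$ and $r_i$ by at most $C\tau^2\nb$. The left $3\times3$ block of $B_{ij}(s)$ has norm at most one. The noise changes $B_{ij}(s)$ by at most $\|\nu(s)\|$, because projection onto the unit ball is nonexpansive. The exponential weight absorbs all powers of $\tau$.

Mark noise-free quantities with a superscript $0$. For $\|\eta\|\le1$, the preceding bounds show that the first two derivatives of $\rho$ are bounded by $C$ and that
\begin{equation}
\|\rho(z)-\rho^0(z)\|\le C\nb,\qquad\|M(\xi)-M^0(0)\|\le C(\|\xi\|+\nb).
\label{eq:pert}
\end{equation}
Since $\rho^0(0)=0$, part (a) follows from Taylor's formula.

For (b), let $\|z\|\le\delta_1$ and take the companion through $\hat{\bm g}$ at time $t$. If $\delta_1$ is small, its relative positions $x'_{ij}$ are within $\dl/2$ of the true ones on $[t-T,t]$. On a non-ranging edge, $h_{ij}(x_{ij}')$ is then a unit vector at an acute angle to $\beta_{ij}$, so
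\begin{equation*}
\|h_{ij}(x'_{ij})-\beta_{ij}\|\le(4/\dl)\|S(\beta_{ij})x_{ij}'\|.
\end{equation*}
On a ranging edge, the mismatch equals the unweighted residual. By Assumption~\ref{ass:comm}, every measurement taken in $[t-T,t]$ is still stored. Therefore $\|\rho^0(z)\|^2\ge c\int_{t-T}^t\Delta^2$. Now \eqref{eq:uo}, with \eqref{eq:drift} applied in both directions, gives $\|\rho^0(z)\|\ge c\,e(\hat{\bm g},\bm g)$. Together with \eqref{eq:pert}, this proves \eqref{eq:low1}.

If $\xi=0$ and $\sum_i\eta_i=0$, then $\|\eta\|^2\le\sum_i\|\eta_i-\eta_1\|^2\le Ce(\hat{\bm g},\bm g)^2$ by \eqref{eq:equiv}. Thus $\|M^0(0)\eta\|\ge c\|\eta\|$ for small $\eta$ of zero sum, and by linearity for all $\eta$ of zero sum. After reducing $\delta_1$, \eqref{eq:pert} gives the same bound for $M(\xi)$ with $c/2$. This proves \eqref{eq:low2}.
\end{proof}

\subsection{Pose Correction}

We use the cost and the flow
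\begin{equation}
\Lcal\coloneqq\tfrac23\textstyle\sum_{(i,j)}\big(\chi_{ij}^\top W_{ij}\chi_{ij}\big)^{3/4},\qquad
\dot{\hat p}_i=\hat R_i\hat u_i-\kappa\nabla_{\hat p_i}\Lcal,\qquad
\dot{\hat R}_i=\hat R_iS\big(\hat\omega_i-\sigma\kappa\nabla_{\hat R_i}\Lcal\big).
\label{eq:flow}
\end{equation}
The sum runs over linked ordered pairs, and $\nabla_{\hat R_i}\Lcal\in\R^3$ is the gradient with respect to $w$, at $w=0$, when $\hat R_i$ is replaced by $\hat R_i\exp S(w)$. The mode is $\sigma=1$ (\emph{tracking}) or $\sigma=0$ (\emph{acquisition}). Since $\Lcal=\frac23\sum\|\rho_{ij}\|^{3/2}$, its gradient is continuous, and Carath\'eodory solutions exist. We do not need uniqueness, as all statements below apply to every solution.

Along a solution, let $e(t)\coloneqq e(\hat{\bm g}(t),\bm g(t))$, let $\theta\coloneqq\|\xi\|$, and let $v$ be the norm of $\eta$ after subtracting the mean of the $\eta_i$. Note that $e\le v+\theta$.

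\begin{lemma}[Dissipation]
\label{lem:diss}
Let Assumption~\ref{ass:bounds} hold and let $\nb\le1$. Almost everywhere along \eqref{eq:flow},
\begin{align}
e\dot e&\le-c\|\rho\|^{3/2}+C\big(e^2+e\|\nu(t)\|+\nb^{3/2}\big)&&\text{if }\sigma=1\text{ and }e\le1,\label{eq:diss1}\\
v\dot v&\le-c\|\rho\|^{3/2}+C\big(v\theta+v\|\nu(t)\|+(\theta+\nb)^{3/2}\big)&&\text{in both modes}.\label{eq:diss2}
\end{align}
\end{lemma}

\begin{proof}
Let $z'$ be a direction with $\|\D\rho(z)z'-\rho(z)\|\le r$. Young's inequality and $\sum\|\rho_{ij}\|^{3/2}\ge\|\rho\|^{3/2}$ give
\begin{equation}
\D\Lcal(z)z'=\sum_{\rho_{ij}\ne0}\frac{\langle\rho_{ij},\D\rho_{ij}z'\rangle}{\|\rho_{ij}\|^{1/2}}
\ge\sum\big(\|\rho_{ij}\|^{3/2}-r\|\rho_{ij}\|^{1/2}\big)\ge\tfrac23\|\rho\|^{3/2}-Cr^{3/2}.
\label{eq:young}
\end{equation}

The function $e$ is locally absolutely continuous. Fix a time at which $e$ is differentiable and \eqref{eq:kin} and \eqref{eq:flow} hold. The flow commutes with constant rigid motions, so we may assume that $\|z\|=e$ at this time. Since $\|z\|^2\ge e^2$ at all times, the two functions have the same derivative there. We have
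\begin{equation*}
\dot\eta_i=(\hat R_i-R_i)u_i+\hat R_i\nu_i^u-\kappa\nabla_{\hat p_i}\Lcal,\qquad
\tfrac12\tfrac{d}{dt}\|\xi_i\|^2=\xi_i^\top\big(\nu_i^\omega-\sigma\kappa\nabla_{\hat R_i}\Lcal\big).
\end{equation*}
In the second identity, $\omega_i$ cancels because $R_i^\top\hat R_i$ fixes $\xi_i$. Moreover, $R_i\exp S((1+s)\xi_i)=\hat R_i\exp S(s\xi_i)$. Hence, for $\sigma=1$, the gradient terms in $\frac12\frac{d}{dt}\|z\|^2$ add up to $-\kappa\D\Lcal(z)z$. Lemma~\ref{lem:residual}(a) allows $z'=z$ and $r=C(e^2+\nb)$ in \eqref{eq:young}, which proves \eqref{eq:diss1}.

For \eqref{eq:diss2}, translate the estimate so that $\sum_i\eta_i=0$ at the time considered. Then $v\dot v=\sum_i\eta_i^\top\dot\eta_i$. Apply \eqref{eq:young} with $z'=(\eta,0)$ and $r=\|\rho(0,\xi)\|\le C(\theta+\nb)$.
\end{proof}

\subsection{Full Pose Observer}

The robots agree in advance on a sequence $(\Gamma_i(n))_{i\in\Vset}$, $n\ge1$, that is dense in $\SO^N$. By Kronecker's theorem, one may take $\Gamma_i(n)=\exp S(2\pi\operatorname{frac}(n\alpha_i)-\pi\bm1_3)$, where the $3N$ entries of the vectors $\alpha_i\in\R^3$ are square roots of distinct primes.

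At $t_0$, the observer is in tracking mode, with counter $n=0$ and any estimate $\hat{\bm g}(t_0)$. While tracking, robot $i$ computes
\begin{equation}
m_i\coloneqq\|\nabla_{\hat p_i}\Lcal\|^2+\|\nabla_{\hat R_i}\Lcal\|^2+\sum_{j\in\Oset_i}\|h_{ij}(x_{ij}(\hat{\bm g}))-y_{ij}\|^2,\qquad
Z_i(t)\coloneqq\max_{s}\int_s^t(m_i-\epsilon),
\label{eq:monitor}
\end{equation}
where $s\le t$ ranges over the current tracking phase. Thus $Z_i$ integrates $m_i-\epsilon$ and is kept from becoming negative. When some $Z_i$ reaches $\bar Z$, an alarm is raised and every robot \emph{restarts}:
\begin{equation}
n\leftarrow n+1,\qquad\hat p_i\leftarrow0,\qquad\hat R_i\leftarrow\Gamma_i(n)O_i(t).
\label{eq:restart}
\end{equation}
An acquisition phase of duration $n$ follows, and then a new tracking phase begins. Restarts do not affect $o_i$ or $W_{ij}$.

Restarts are at least one time unit apart, and \eqref{eq:diss2} with Lemma~\ref{lem:residual}(a) excludes finite escape. Hence maximal solutions are defined for all $t\ge t_0$.

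\begin{remark}
Apart from the alarm, all exchanges are between neighbors. Robot $i$ stores the $16\times16$ matrix $W_{ij}$, receives $\hat g_j,\hat u_j,\hat\omega_j$ from $j$, and returns the six derivatives of the corresponding term of $\Lcal$ with respect to $\hat g_j$.
\end{remark}

\section{Stability Analysis}
\label{sec:stability}

Both modes are handled by one comparison lemma.

\begin{lemma}
\label{lem:scalar}
Let $c_0,C_0>0$, $\nb\le(c_0/(2C_0))^2$, and $f\ge\nb$. Let $V\ge0$ be locally absolutely continuous on an interval starting at $t_1$, with $\dot V\le-c_0\sqrt V+C_0\|\nu(t)\|$ almost everywhere on $\{V>f\}$. Then $V\le\max\{V(t_1),f\}+C_0\nb$ on the whole interval, and $V(t)\le f+C_0\nb$ for $t\ge t_1+1+4\sqrt{V(t_1)}/c_0$.
\end{lemma}

\begin{proof}
Suppose that $V>f$ on $(s,t]$. Integrating the inequalities for $V$ and $2\sqrt V$, and using \eqref{eq:noise} and $V>\nb$, gives
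\begin{align*}
V(t)&\le V(s)-c_0\sqrt{\nb}\,(t-s)+C_0\nb(1+t-s)\le V(s)+C_0\nb,\\
2\sqrt{V(t)}&\le2\sqrt{V(s)}-c_0(t-s)+C_0\sqrt{\nb}\,(1+t-s)\le2\sqrt{V(s)}-\tfrac{c_0}{2}(t-s-1).
\end{align*}
The first line bounds every excursion above $f$. The second shows that $V\le f$ at some time no later than the stated one.
\end{proof}

\begin{theorem}[Fixed-time stability of the full pose observer]
\label{thm:main}
Let Assumptions~\ref{ass:bounds} and~\ref{ass:comm} hold, and consider the observer \eqref{eq:filter}, \eqref{eq:flow}, \eqref{eq:monitor}, \eqref{eq:restart} with any $\kappa,\lambda,\bar Z>0$. In each of the two cases below, there are $\epsilon_0,c_*,C_*,T_*>0$ such that, for all $t_0\ge0$, $\epsilon\in[0,\epsilon_0]$, and $\nb\le c_*\epsilon$,
\begin{equation}
e(t)\le C_*\big(e(t_0)+\nb^{3/4}\big)\quad\forall t\ge t_0,\qquad\qquad e(t)\le C_*\nb\quad\forall t\ge t_0+T_*.
\label{eq:main}
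\end{equation}
\begin{enumerate}
\item[(i)] If the network is LUO, \eqref{eq:main} holds whenever $e(t_0)\le\delta$, for some $\delta>0$. No restart occurs, and $T_*=T+2$.
\item[(ii)] If the network is GUO, \eqref{eq:main} holds for every initial estimate, and the number of restarts is uniformly bounded.
\end{enumerate}
\end{theorem}

Without noise, $\epsilon=0$ is always admissible. The error then vanishes from $t_0+T_*$ on, so $e(t)\le C_*\exp(-\gamma(t-t_0-T_*))e(t_0)$ for every $\gamma>0$. Thus the pose error is uniformly exponentially stable at every rate, locally in case (i) and globally in case (ii).

\begin{proof}
We take $c_*\le1$, so that every smallness requirement on $\nb$ or $\epsilon$ can be met by reducing $\epsilon_0$, which is chosen last.

\textit{Step 1 (small errors are captured).} Suppose that $e(t_1)\le\delta$ at some time $t_1$ of a tracking phase, and set $t_2\coloneqq t_1+T+2$. We claim that, for small $\delta$ and as long as the phase lasts,
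\begin{equation}
e(t)\le C\big(e(t_1)+\nb^{3/4}\big)\quad(t\ge t_1),\qquad e(t)\le C\nb\quad(t\ge t_2).
\label{eq:capture}
\end{equation}
While $e\le1$, \eqref{eq:diss1} gives $\frac{d}{dt}e^2\le C(e^2+\|\nu(t)\|^2+\nb^{3/2})$. Gr\"onwall's inequality yields the first bound on $[t_1,t_1+T]$.

From $t_1+T$ on, \eqref{eq:low1} applies to the optimally aligned estimate. Choose $K\ge1$ large and $\delta_2\le\delta_1$ small. If $K\nb<e\le\delta_2$, then $\|\rho\|\ge ce$ and $e^2+\nb^{3/2}\le(\sqrt{\delta_2}+K^{-3/2})e^{3/2}$. Hence \eqref{eq:diss1} implies
\begin{equation*}
\dot e\le-c_0\sqrt e+C_0\|\nu(t)\|.
\end{equation*}
This holds for every $\kappa>0$, since $e^{3/2}$ dominates $e^2$ near zero. Apply Lemma~\ref{lem:scalar} with $f=K\nb$. For small $\delta$ and $\nb$, its first bound keeps $e$ below $\delta_2$, and its settling time is at most $2$. This proves \eqref{eq:capture}.

We next consider the monitor. For $e\le1$, Lemma~\ref{lem:residual}(a) gives $\|\nabla\Lcal\|^2\le C\|\rho\|\le C(e+\nb)$, so $m_i\le C(e+\nb+\|\nu(t)\|^2)$. By \eqref{eq:noise} and \eqref{eq:capture}, for $c_*$ small and $t_2\le s\le t$,
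\begin{equation*}
\textstyle\int_s^t(m_i-\epsilon)\le C\nb(1+t-s)-\epsilon(t-s)\le\tfrac\epsilon2\big(1-(t-s)\big).
\end{equation*}
Take $\epsilon_0\le\bar Z$. If the phase continues past $t_2$, then $Z_i(t)\le\max\{Z_i(t_2),\epsilon/2\}<\bar Z$ for $t\ge t_2+1$. Thus a phase that continues past $t_2+1$ never ends.

If the phase \emph{begins} at $t_1$, then $Z_i\le C(\delta+\nb^{3/4})+\epsilon/2$ throughout. This is less than $\bar Z$ for small $\delta$ and $\nb$, so there is no alarm at all. We fix such a $\delta$. Taking $t_1=t_0$ proves (i).

\textit{Step 2 (long tracking phases are captured).} Assume GUO from now on. Consider a tracking phase of duration at least $kT$, with $k\in\mathbb N$. The integral of each $m_i$ over its first $kT$ time units is at most $\bar Z+\epsilon kT$. Hence one of its first $k$ windows $[t_1,t_1+T]$ satisfies
\begin{equation*}
\textstyle\int_{t_1}^{t_1+T}\sum_im_i\le\vartheta^2\coloneqq N(\bar Z/k+\epsilon T).
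\end{equation*}
Let $k$ and $\epsilon_0$ be such that $\vartheta\le1$, and let $\bm g'$ be the companion through $\hat{\bm g}(t_1)$. The angle $\angle(\hat R_i,R_i')$ grows at rate at most $\kappa\sqrt{m_i}+\|\nu(t)\|$. The distance $\|\hat p_i-p_i'\|$ grows at most at this rate plus $\mu\angle(\hat R_i,R_i')$. So $\dist(\hat{\bm g},\bm g')\le C(\vartheta+\nb)$ on the window. On each active edge,
\begin{equation*}
\|x_{ij}(\bm g')-x_{ij}(\hat{\bm g})\|\le C(\vartheta+\nb)\big(1+\|x_{ij}(\hat{\bm g})\|\big)\le C(\vartheta+\nb)\big(1+\sqrt{m_i}+\|\nu(t)\|\big),
\end{equation*}
where we used $\|x\|\le C\|h_{ij}(x)\|$. Also, $\|h_{ij}(x_{ij}(\hat{\bm g}))-h_{ij}(x_{ij}(\bm g))\|\le\sqrt{m_i}+\|\nu(t)\|$. Since $h_{ij}$ is Lipschitz, the mismatch of $\bm g'$ satisfies $\int_{t_1}^{t_1+T}\Delta^2\le C(\vartheta+\nb)^2$.

By \eqref{eq:uo}, $\min\{1,e(t_1)\}\le C(\vartheta+\nb)$. Fix $k$ large and take $\epsilon_0$ small, so that $e(t_1)\le\delta$. Set $T_1\coloneqq kT+3$. By Step~1, a tracking phase that lasts longer than $T_1$ never ends, and $e\le C\nb$ after its first $T_1$ time units.

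\textit{Step 3 (good orientations give good positions).} Consider an acquisition phase that begins no earlier than $t_0+T$ and during which $\theta+\nb\le\theta_0$, where $\theta_0\le\delta_1$. Let $K'\ge1$ be large. If $v>K'\theta_0$, then \eqref{eq:low2} gives $\|\rho\|\ge cv$, while $\theta_0\le\sqrt{\theta_0}\le\sqrt{v/K'}$ and $\theta_0^{3/2}\le(v/K')^{3/2}$. So \eqref{eq:diss2} implies
\begin{equation*}
\dot v\le-c_0'\sqrt v+C_0'\|\nu(t)\|,
\end{equation*}
with $K',c_0',C_0'$ independent of $\theta_0$. Just after the restart, $v\le\sqrt N\,\du$. By Lemma~\ref{lem:scalar}, there is a constant $T_2\ge T+1$ such that $v\le(K'+C_0')\theta_0$ after $T_2$ time units. Fix $\theta_0$ with $(K'+C_0'+1)\theta_0\le\delta$. If the phase lasts at least $T_2$, it ends with $e\le v+\theta\le\delta$. By Step~1, no further restart occurs.

\textit{Step 4 (the search stops).} Every tail of the sequence $\Gamma(n)$ is dense in the compact set $\SO^N$. Choose $n_*$ such that the points $\Gamma(n)$, $T_2\le n\le n_*$, form a $\theta_0/2$-net, and set
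\begin{equation*}
T_*\coloneqq(n_*+1)(T_1+n_*).
\end{equation*}
Pick $n$ in this range with $\Gamma(n)$ within $\theta_0/2$ of $(R_i(t_0))_{i\in\Vset}$, and suppose that the $n$-th restart occurs. Its acquisition phase begins no earlier than $t_0+n-1\ge t_0+T$. It ends before $t_0+T_*$, since each earlier tracking phase lasted at most $T_1$. During this phase, $\hat R_i=\Gamma_i(n)O_i$, and \eqref{eq:noise} gives
\begin{equation*}
\angle\big(R_i(t_0)O_i(t),R_i(t)\big)\le(1+T_*)\nb.
\end{equation*}
For $\epsilon_0$ small, we therefore have $\theta+\nb\le\theta_0$, and Step~3 applies. Hence there are at most $n_*$ restarts. The last tracking phase begins by time $t_0+T_*-T_1$, and Step~2 gives the second bound in \eqref{eq:main}.

It remains to prove the first bound on $[t_0,t_0+T_*]$. By (i), we may assume that $e(t_0)>\delta$. Choose the world frame so that $\|z(t_0)\|=e(t_0)$. Since $\theta\le\pi\sqrt N$, \eqref{eq:diss2} gives $\frac{d}{dt}v^2\le C(1+v^2+\|\nu(t)\|^2)$, and each restart sets $v\le\sqrt N\,\du$. Thus $e\le C(1+e(t_0))\le C(1+1/\delta)e(t_0)$ on this interval.
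\end{proof}

\begin{remark}[Estimates in an anchor's frame]
The theorem also holds if one robot $a$ omits its corrections in \eqref{eq:flow}. To see this, align the estimate by $g_a\hat g_a^{-1}$, and replace $e$ and $v$ by the resulting $\|z\|$ and $\|\eta\|$. By \eqref{eq:equiv}, Lemma~\ref{lem:residual}(b) holds with $\eta_a=0$ in place of $\sum_i\eta_i=0$. The omitted corrections do not enter Lemma~\ref{lem:diss}, since $\eta_a=\xi_a=0$. The alignment moves only through the odometry noise of $a$, which adds $O(\|\eta\|\|\nu(t)\|)$ to $\frac{d}{dt}\|\eta\|^2$ and $O(\|\xi\|\|\nu(t)\|)$ to $\frac{d}{dt}\|\xi\|^2$. Steps 1--4 then change only in their constants. If $\hat g_a(t_0)=I$ and the velocities of $a$ are disseminated as in \cite{Presenza}, each robot can compute $\hat g_a$, and hence the estimate $\hat g_a^{-1}\hat g_i$ considered there.
\end{remark}

We now turn to necessity. An \emph{observer} is any causal rule, possibly centralized, that maps a starting time, an initial estimate, and the signals $\Gcal,\hat u_i,\hat\omega_i,y_{ij}$ to an estimate. It is \emph{consistent} if, when started on a companion and fed the exact velocities and the outputs of that companion, it follows the companion up to a common rigid motion. This is the zero-error invariance of \cite[Lem.~4.1]{Presenza}, required of every companion. It rules out observers with the true trajectory built in.

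Our observer is consistent. On a bounded time interval, the proof of \eqref{eq:diss1} applies with the companion in place of $\bm g$ and $\nu=0$. It gives $\frac{d}{dt}e^2\le Ce^2$, so the error and the $m_i$ remain zero.

\begin{theorem}[Necessity]
\label{thm:converse}
Let Assumption~\ref{ass:bounds} hold. Suppose that a consistent observer admits $C_1,\gamma,\nu_0,T_0>0$ and $\delta\in(0,\infty]$ such that
\begin{equation}
e(t)\le C_1\exp(-\gamma(t-t_0))\,e(t_0)+C_1\nb
\label{eq:iss}
\end{equation}
whenever $t_0\ge0$, $t\ge t_0+T_0$, $e(t_0)\le\delta$, and $\nb\le\nu_0$. Then the network is LUO. If $\delta=\infty$, it is GUO.
\end{theorem}

\begin{proof}
Choose $T\ge T_0$ with $C_1(1+\mu T)\exp(-\gamma T)\le1/2$. Take a companion with error $e_0\le\delta$ at $t_0$, and let $J\coloneqq\int_{t_0}^{t_0+T}\Delta^2$. If $J>\nu_0^2$, then \eqref{eq:uo} holds for any $\ell\le\nu_0^2$.

Otherwise, start the observer on the companion. On $[t_0,t_0+T]$, let the output noise be the difference between the companion's outputs and the true ones, and let all other noise vanish. Then $\nb\le\sqrt J\le\nu_0$. By causality and consistency, the observer follows the companion on this interval. So \eqref{eq:drift} and \eqref{eq:iss} give
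\begin{equation*}
\frac{e_0}{1+\mu T}\le e(t_0+T)\le\frac{e_0}{2(1+\mu T)}+C_1\sqrt J.
\end{equation*}
Hence $J\ge e_0^2/(2C_1(1+\mu T))^2$.
\end{proof}

Suppose that the communication graph is fixed, connected, free of delays, and contains every sensed pair. Then Assumption~\ref{ass:comm} holds for every $T$, and the two theorems give an equivalence. A consistent observer satisfying \eqref{eq:iss} locally (globally) exists if and only if the network is LUO (GUO). In that case the observer of Section~\ref{sec:observer}, with a small $\epsilon>0$, is one.

\section{Observable Sensing Networks}
\label{sec:networks}

\subsection{Angle Rigid Networks}

Call robot $i$ \emph{regular} if $\sup_t\int_t^{t+1}\|\dot p_i(s+\tau)-\dot p_i(s)\|^2ds\to0$ as $\tau\downarrow0$. This holds if $u_i$ is bounded and uniformly continuous and $\omega_i$ is bounded. Let $\mathcal K$ be the closure of the set of visited pairs $(\Gcal(t),g_1(t)^{-1}\bm g(t))$. It is compact under Assumption~\ref{ass:bounds}.

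\begin{proposition}
\label{pro:iar}
Let Assumption~\ref{ass:bounds} hold with $N\ge3$. The network is LUO if there are $T_0,\ell_0>0$ such that, for all $t\ge0$:
\begin{enumerate}
\item[(A1)] $\lambda_8(A_{\Gcal(t)}^\top A_{\Gcal(t)})\ge\ell_0$, and $\Gcal(t)$ has a ranging edge.
\item[(A2)] For every robot $i$ and unit vector $w$,
$\int_t^{t+T_0}\big(\|w\times\dot p_i\|^2+\sum_{j\in\Oset_i}\|w\times(p_j-p_i)\|^2\big)\ge\ell_0$,
where the first term is dropped if $i$ is not regular.
\end{enumerate}
It is GUO if, in addition:
\begin{enumerate}
\item[(A3)] For every $(\Gcal,\bm g)\in\mathcal K$, each configuration with the same outputs as $\bm g$ has the positions of $\bm g$, up to an element of $\SE$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Step 1.} For a configuration $\bm g'$, let $f_k\coloneqq\max_i\|x_{ki}(\bm g')-x_{ki}(\bm g)\|$. We claim that
\begin{equation}
\textstyle\min_kf_k\le C\Delta
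\label{eq:snapshot}
\end{equation}
uniformly on $\mathcal K$, for all $\bm g'$ with $e(\bm g',\bm g)$ small enough, and for all $\bm g'$ under (A3). Otherwise there are $(\Gcal,\bm g_n)\to(\Gcal,\bm g)$ in $\mathcal K$ and configurations $\bm g_n'$ for which $\min_kf_k>n\Delta$. In the local case we also have $e(\bm g'_n,\bm g_n)\to0$. Since $A_\Gcal\ne0$ at $\bm g$, some robot $k$ has two non-collinear bearings there.

In the local case, $f_k\to0$ by \eqref{eq:equiv}. In the global case, recall that an IAR graph is weakly connected. So $\|x\|\le C\|h_{ij}(x)\|$ bounds all distances in $\bm g_n'$, and hence $f_k$, by $C(1+\Delta)$. Thus $\Delta\to0$, and a subsequence of $\bm g_n'$ converges, modulo rigid motions, to a configuration with the outputs of $\bm g$. By (A3) and the two bearings of $k$, we again have $f_k\to0$.

Consider the smooth map that sends $(x_{ki})_{i\ne k}$ to all the cosines, one measured distance, and the two bearings of $k$. By (A1), a vector in the kernel of its differential at $\bm g$ is an infinitesimal similarity. It fixes a point, a length, and two non-collinear directions, so it is zero. The map is therefore bi-Lipschitz near $\bm g$. Its values at $\bm g_n$ and $\bm g_n'$ differ by at most $C\Delta$, so $f_k\le C\Delta$ for large $n$. This contradiction proves \eqref{eq:snapshot}.

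\textit{Step 2.} Set $T\coloneqq T_0+1$ and $\mathcal I\coloneqq[t,t+T]$, and place the origin at $p_1(t)$. Take a companion with $\bar e\coloneqq\min\{1,e(\bm g'(t),\bm g(t))\}>0$. In the local case, let its error be so small that \eqref{eq:snapshot} holds on $\mathcal I$. Suppose that $\int_{\mathcal I}\Delta^2\le\alpha^2\bar e^2$ with $\alpha\le1$, and put $\psi\coloneqq\alpha^{2/3}\bar e$. It suffices to bound $\alpha$ from below.

Each $f_k(s)=\max_i\|G_ip_i(s)-G_kp_i(s)\|$ is Lipschitz with constant $2\mu\bar e$. So is $\min_kf_k$, whose $L^2$ norm on $\mathcal I$ is at most $C\alpha\bar e$. These two facts give $\min_kf_k\le C\psi$ on $\mathcal I$. Thus the closed sets $\mathcal I_k\coloneqq\{f_k\le C\psi\}$ cover $\mathcal I$.

The positions are uniformly non-collinear on $\mathcal K$. By \eqref{eq:rot}, it follows that $\|G_k-G_l\|\le C\psi$ whenever $\mathcal I_k$ meets $\mathcal I_l$. Since $\mathcal I$ is connected, all $G_k$ with $\mathcal I_k\ne\emptyset$ are within $C\psi$ of one of them. Normalize that one to the identity. Then $\|p_i'-p_i\|\le C\psi$ on $\mathcal I$ for every $i$.

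\textit{Step 3.} On an active edge, $\|h_{ij}(p_j'-p_i')-E_ih_{ij}(p_j-p_i)\|\le\Delta$. Hence $\|(E_i-I)(p_j-p_i)\|\le C(\Delta+\psi)$. If $i$ is regular, fix $\tau\in(0,1]$, independent of $t$, such that $d_i(s)\coloneqq(p_i(s+\tau)-p_i(s))/\tau$ is within $\sqrt{\ell_0}/2$ of $\dot p_i$ in $L^2[t,t+T_0]$. Since $(E_i-I)d_i$ is a difference quotient of $p_i'-p_i$, its norm is at most $C\psi/\tau$. Applying (A2) to the axis of $E_i$ and using \eqref{eq:rot}, we obtain
\begin{equation*}
\sqrt{\ell_0}\,\|E_i-I\|\le C\psi+\tfrac12\sqrt{\ell_0}\,\|E_i-I\|.
\end{equation*}
Therefore $\bar e\le C\psi=C\alpha^{2/3}\bar e$, and $\alpha\ge c$.
\end{proof}

Assumptions 3.1--3.5 of \cite{Presenza} imply Assumption~\ref{ass:bounds}, (A1), and (A2), provided that the robots with fewer than two bearings are regular. Given the distance bounds, Theorem~\ref{thm:main}(i) then strengthens the LUES conclusion of \cite[Thm.~4.2]{Presenza}, with no bearing rates and no gain condition. The idea of adding bearing and motion excitation, as in (A2), appears in \cite{PresenzaB}.

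Condition (A3) holds for the first graph simulated in \cite{Presenza}, where robots $1$ and $2$ observe each other and all the rest. Each triangle $(1,2,k)$ is nondegenerate by IAR and has two measured angles. The bearings of robot $1$ give the directions, and a distance gives the scale. On that graph, the same hypotheses thus yield global convergence.

\begin{remark}
Some regularity is unavoidable without bearing rates. Consider a robot that measures nothing and circles a point at unit speed, with a radius that tends to zero. Its velocity is PE. However, rotating its trajectory about that point has a vanishing effect on the outputs, so the network is not LUO.
\end{remark}

\subsection{Connected Networks}

The next result covers trees, which are never IAR for $N\ge3$ because a leaf can slide along its edge.

\begin{proposition}
\label{pro:tree}
Let $\Gcal$ be fixed and weakly connected, with no ranging edge. For an open and dense set of collision-free, $1$-periodic $C^1$ position trajectories, the network is GUO, whatever the orientations are.
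\end{proposition}

\begin{proof}
We use the linear formulation of \cite{Russell}. For an edge $(i,j)$, consider the quadratic form
\begin{equation*}
\mathcal Q_{ij}(X,b)\coloneqq\textstyle\int_0^1\|(p_j-p_i)\times(Xp_j+b)\|^2,\qquad (X,b)\in\R^{3\times3}\times\R^3.
\end{equation*}
Its positive definiteness is an open condition on the trajectories. To prove density, sum the integrand over eight fixed instants. The determinant of the resulting form is a polynomial in the sampled positions. It is nonzero if $p_j$ visits four affinely independent points twice each and is seen at each point along two non-parallel lines, because $Xx+b$ must then vanish at all four points. Hence an arbitrarily small perturbation makes the sampled form positive definite, and $\mathcal Q_{ij}$ as well, by continuity of the integrand.

Suppose that all the $\mathcal Q_{ij}$ are positive definite. For a companion, write $G_i^{-1}G_jx=x+Xx+b$. Then $x'_{ij}=x_{ij}+R_i^\top(Xp_j+b)$, so
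\begin{equation*}
\Delta\ge\|\beta_{ij}\times h_{ij}(x_{ij}')\|\ge c\|(p_j-p_i)\times(Xp_j+b)\|.
\end{equation*}
With $J\coloneqq\int_t^{t+1}\Delta^2$, we get $\|G_i^{-1}G_j-I\|\le C\sqrt J$ on every edge. If $J\le1$, multiplying along paths gives $\|G_1^{-1}G_i-I\|\le C\sqrt J$ for all $i$. The positions are bounded, so $e(\bm g'(t),\bm g(t))\le C\sqrt J$. This proves \eqref{eq:uo}.
\end{proof}

In this generic case, each edge is by itself a GUO two-robot network. Running one observer per edge recovers the relative poses of neighbors by searches whose dimension does not depend on $N$.

\subsection{Ambiguous and Hard Networks}

In general, the net in Step~4 has exponentially many points, and the admissible noise in Theorem~\ref{thm:main}(ii) is correspondingly small. The following construction shows that the global problem is intrinsically hard. For distance measurements, a hardness result of this kind is proved in \cite{Aspnes}.

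\begin{proposition}
\label{pro:hard}
Let $H$ be a connected graph on $\{1,\dots,n\}$ containing the edge $\{1,2\}$. One can construct in polynomial time a sensing graph and constant measurements with the following properties.
\begin{enumerate}
\item[(a)] Up to rigid motions, the configurations producing these measurements correspond bijectively to the proper $3$-colorings of $H$ with prescribed distinct colors at $1$ and $2$. The coloring can be read from relative orientations known with error less than $\pi/3$.
\item[(b)] Each such configuration, kept at rest, satisfies Assumptions 3.1--3.5 of \cite{Presenza}. It is GUO if the coloring is unique.
\end{enumerate}
\end{proposition}

\begin{proof}
Identify $\R^3$ with $\mathbb C\times\R$, and call $\{0\}\times\R$ the axis. Let $\zeta\coloneqq\exp(2\pi\mathrm i/3)$ and
\begin{equation*}
P_0(s)\coloneqq(4-3s)+(7-3s)\zeta,\qquad P_1(s)\coloneqq(5-s)+(12-5s)\zeta.
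\end{equation*}
Then $P_0(0)=P_1(1)=4+7\zeta$. Using $|x+y\zeta|^2=x^2-xy+y^2$ and $\zeta^2=\bar\zeta=-1-\zeta$, one checks that
\begin{equation}
|P_1(s)|^2-|P_0(s)|^2=12(s-2)(s-3),\qquad P_0(2)=\zeta P_1(2),\qquad P_0(3)=\bar\zeta P_1(3).
\label{eq:gadget}
\end{equation}

\textit{Base.} Robots $a,b,c$ at $(1,-1),(\mathrm i,-1),(-1,-1)$ observe one another, and $(a,b),(a,c)$ are ranging edges. This fixes their relative poses. To \emph{pin} a robot at a point off the line $ab$, we let $a$ and $b$ observe it. A \emph{beacon} is a robot pinned on the axis that observes $a$ and $b$, so that its pose is fixed. Place beacons at heights $0$, $1$, and $2$.

\textit{Vertices.} Vertex $k$ has a robot with reference position $(4+7\zeta,L_k)$, where $L_k\coloneqq k+4nk^2$, and reference orientation $I$. It observes the three beacons, with the bearings of its reference pose. In the half-plane bounded by the axis that contains the robot, the two angles between consecutive beacons place it on two distinct circles through the middle beacon. These circles have exactly one other common point, where they cross transversally. So the admissible poses are the rotations of the reference pose about the axis, by an angle $\phi_k$. Pin robots $1$ and $2$ at $\phi_1=0$ and $\phi_2=2\pi/3$.

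\textit{Edges.} Each edge $\{k,l\}$, $k<l$, has a robot observed by $k$ and $l$. Let $L(s)\coloneqq L_k+s(L_l-L_k)$. In the reference poses, the two lines of sight are the rays $(P_0(s),L(s))$, $s>0$, and $(P_1(s),L(s))$, $s>1$. The actual rays meet exactly when
\begin{equation}
\exp(\mathrm i\phi_k)P_0(s)=\exp(\mathrm i\phi_l)P_1(s)
\label{eq:meet}
\end{equation}
for some $s>1$. By \eqref{eq:gadget}, this means that $s=2$ and $\phi_l-\phi_k=2\pi/3$, or that $s=3$ and $\phi_l-\phi_k=-2\pi/3$, modulo $2\pi$.

The edge robot thus lies on one of two horizontal circles, of radii $\sqrt7$ and $\sqrt{19}$. Both circles lie on one sphere centered on the axis. Place beacons at its poles, reusing any beacon already there, and let the edge robot observe them along $\mathfrak e_1$ and $\mathfrak e_2$. By Thales' theorem, this is feasible at every point of both circles, and it fixes the robot's orientation.

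Since $H$ is connected, the admissible angles $\phi_k$ are exactly the proper colorings by multiples of $2\pi/3$ with the prescribed $\phi_1,\phi_2$. The measurements are algebraic numbers of bounded degree, with descriptions of polynomial length. This proves (a).

For (b), we first check that no two robots coincide. By comparing distances to the axis, only edge robots with the same $s$ need attention. The height $L(s)$ determines both $sl-(s-1)k\in(0,4n)$ and $sl^2-(s-1)k^2$. The square of the first number minus the second is $s(s-1)(l-k)^2$, so the height determines $k$ and $l$.

Every robot has either exactly two independent bearings or bearings that span $\R^3$. For vertex robots, this holds because the slopes of $P_0$ and $P_1$ are not real multiples of $4+7\zeta$. In particular, no robot needs to move. For such a family of bearings, a first-order variation that preserves the Gram matrix is an infinitesimal rotation (cf.\ \cite[Thm.~1]{PresenzaB}). So every vector in $\operatorname{Null}(A_\Gcal)$ extends to a variation of the poses that preserves all body-frame bearings.

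After subtracting an infinitesimal similarity, this variation fixes the base and hence all pinned positions. By transversality, it rotates each vertex robot about the axis at some rate $\dot\phi_k$. Differentiate \eqref{eq:meet}. The roots in \eqref{eq:gadget} are simple, so $\dot s=0$, and then $\dot\phi_k=\dot\phi_l$. As $\dot\phi_1=0$ and $H$ is connected, no position moves. The framework is therefore IAR. If the coloring is unique, (A3) holds, and Proposition~\ref{pro:iar} gives GUO.
\end{proof}

Taking $H$ to be a path gives $2^{n-2}$ configurations with identical measurements. Hence no observer can converge globally under the hypotheses of \cite{Presenza} alone.

For hardness, we use two known results. Barbanchon \cite{Barbanchon} gives a polynomial-time map from Boolean formulas to graphs under which the number of satisfying assignments equals the number of $3$-colorings modulo permutations of the colors. Valiant and Vazirani \cite{Valiant} show that $\mathrm{NP}=\mathrm{RP}$ if satisfiability can be decided in polynomial time for formulas with at most one solution. Suppose that a polynomial-time algorithm recovered the relative orientations of every static GUO network with error less than $\pi/3$. A uniquely colorable graph is connected. We could therefore run the algorithm, with a time limit, on the network of Proposition~\ref{pro:hard} and check the resulting coloring. So no such algorithm exists unless $\mathrm{NP}=\mathrm{RP}$.

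\section{Conclusions}
\label{sec:conclusions}

Under Assumptions~\ref{ass:bounds} and~\ref{ass:comm}, one distributed observer recovers the relative poses of a robot team in fixed time, for any gain and without bearing rates. Convergence is local for LUO networks and global for GUO networks. These conditions cannot be weakened for consistent, exponentially convergent observers with finite noise gain. They cover angle rigid networks with one ranging edge and regular, exciting motion (globally when the shape is unique), as well as connected networks in generic periodic motion.

The results are theoretical, and the constants in the global bound are not meant as design values. Open problems include communication delays, sampled implementations of the non-Lipschitz correction, and links that vanish as soon as a measurement ends. It would also be useful to identify further classes of networks on which the search can be made efficient.

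\end{document}
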